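\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}}

\title{Fixed Effects under Two-way Clustered Assignment:\\ When Are the Weights Nonnegative?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a fixed effects regression on unbalanced data estimates a convex average of treatment effects when a binary treatment is randomly assigned with two-way cluster dependence. For two-way fixed effects, it does so under every pattern of imbalance and every form of such dependence exactly when the treatment probability varies along at most one clustering dimension. Triple differences have no such guarantee. Even with fair coins and a common adoption date, the coefficient can converge to any linear combination of the period effects whose weights sum to one. We characterize the cluster networks on which negative weights cannot occur, and we give a stacked regression that avoids them on all networks.

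\bigskip
\noindent\textbf{Keywords}: \textit{Design-based inference; Two-way clustering; Two-way fixed effects; Triple differences; Negative weights; Unbalanced panels}

\bigskip
\noindent\textbf{JEL classification}: \textit{C21, C23}
\end{abstract}

\section{Introduction}

Many treatments are determined along two dimensions at once. A law covers certain industries in certain states, and a trade agreement applies when both exporter and importer have joined. Researchers commonly include fixed effects for both dimensions or, with several periods, run a triple differences regression. The data are rarely balanced: industries differ in size across states, and many country pairs appear in some years only. In this paper, we determine when random assignment ensures that these regressions put nonnegative weight on every treatment effect, however unbalanced the data.

The question arises from \citet{xu2024}, who develop finite population inference under two-way clustering and observe that dependence in the assignment changes the estimand of a fixed effects regression. For a treatment that is the product of two cluster-level indicators, their Proposition 5.2 shows that two-way fixed effects (TWFE) recover the average treatment effect (ATE) when all cluster intersections have equal size. They remark that a weighted average interpretation is unavailable in general. They also study standard errors for triple differences under the same assignment in a balanced design.

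We show that TWFE needs neither balance nor the product form. If the treatment is binary and its probability varies along at most one dimension, the least squares weights are nonnegative on every layout. The only restriction on dependence is that two units sharing no cluster have independent assignments. Among probabilities strictly between zero and one, the condition is also necessary. In particular, it is not enough that the fixed effects span the treatment probability. For the product assignment, the weights are probabilities in a random spanning forest, and TWFE is consistent for the ATE whenever intersections are small relative to clusters.

The sign is not evident, because a unit's weight is the variance of its treatment less \emph{two} covariance terms, one from each dimension. A maximum principle reduces the weight to an average over triples consisting of the unit and one neighbor on each dimension. The two neighbors share no cluster and are therefore independent. For a binary treatment, this turns each term into the probability that the unit's treatment differs from that of both neighbors.

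Triple differences behave differently. Under the product assignment of \citet{xu2024}, with a single adoption date and effects that vary only over time, every linear combination of the period effects with weights summing to one is the probability limit on some sequence of layouts. We find exactly which networks of cluster intersections rule out negative weights for all cell sizes. They are all networks with two periods, the series-parallel networks with three periods, and a smaller explicit class with four or more periods.

Our results relate to three literatures. The first studies regression weights conditional on the realized treatment, for TWFE \citep{dcdh2020,gb2021} and for staggered triple differences \citep{strezhnev2023,hsieh2026}. Our negative weights survive averaging over the assignment and require no staggering. The second studies design-based weights. \citet{athey2022} and \citet{ark2024} show how random assignment helps TWFE in balanced panels. \citet{bh2024} prove that weights are nonnegative when low-dimensional controls span the treatment probability, a conclusion that we show can fail with many fixed effects and clustered assignment. \citet{chen2024} characterizes the designs under which a regression estimates some contrast of potential outcomes, including TWFE in unbalanced panels, with a criterion that permits negative weights. We know of no earlier sign characterization for arbitrary layouts under two-way dependence. The third views fixed effects through the graph of clusters \citep{jw2019,cxy2024,halk2026}. We adopt that view and borrow classical tools from electrical networks \citep{duffin1965,ad1969,lp2016}. Our construction of arbitrary weights is in the spirit of the universality of three-way tables in \citet{dlo2006}, although it does not use their theorem.

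\section{Properties of Fixed Effects Estimands}

\subsection{Setup}

There are $M$ units. Unit $i$ belongs to cluster $g(i)\in\{1,\dots,G\}$ on one dimension and to cluster $h(i)\in\{1,\dots,H\}$ on the other. We call the list of labels the \emph{layout}. Intersection $(g,h)$ contains $M_{gh}\ge0$ units. The treatment $X_i\in\{0,1\}$ is random, with $p_i:=\PP(X_i=1)$. Potential outcomes are fixed, $\tau_i:=y_i(1)-y_i(0)$, and $Y_i=y_i(0)+\tau_iX_i$. We use the pairwise form of Assumption 2 in \citet{xu2024}.

\begin{assumption}\label{a:pair}
$X_i$ and $X_j$ are independent whenever $g(i)\ne g(j)$ and $h(i)\ne h(j)$.
\end{assumption}

Let $\F\subset\mathbb{R}^M$ be the span of the fixed effects, and let $n_i>0$ be regression weights, equal to one unless stated otherwise. Define the symmetric matrix $Q$ by
\begin{equation}\label{e:Q}
v'Qv=\min_{f\in\F}\sum_i n_i(v_i-f_i)^2 .
\end{equation}
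Thus $(Qv)_i$ is $n_i$ times the $i$th residual from regressing $v$ on the fixed effects. The least squares coefficient on $X$ is $\hat\tau=X'QY/X'QX$, set to zero if the denominator vanishes. As in \citet{xu2024}, the estimand is the ratio of expectations,
\begin{equation}\label{e:estimand}
\tau_{FE}:=\frac{\E[X'QY]}{\E[X'QX]}=\frac{p'Qy(0)+\sum_i\omega_i\tau_i}{\Omega},
\qquad \omega_i:=\E[X_i(QX)_i],\quad \Omega:=\sum_i\omega_i .
\end{equation}

\begin{definition}
The regression is \emph{convex} if $Qp=0$ and $\omega_i\ge0$ for all $i$.
\end{definition}

When $\Omega>0$, convexity is equivalent to $\min_i\tau_i\le\tau_{FE}\le\max_i\tau_i$ for all potential outcomes. When $\Omega=0$, the fixed effects absorb the treatment almost surely and convexity holds trivially.

Our results on signs are exact in finite populations. To interpret $\tau_{FE}$ as a probability limit, we strengthen Assumption \ref{a:pair}.

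\begin{assumption}\label{a:latent}
$X_i=f_i(A_{g(i)},B_{h(i)},U_{g(i)h(i)})$, where the functions $f_i$ are arbitrary and the $A_g$, $B_h$ and $U_{gh}$ are mutually independent random elements.
\end{assumption}

\begin{proposition}\label{p:cons}
Suppose Assumption \ref{a:latent} holds and $|y_i(x)|\le C$. Let $\bar M$ be the size of the largest cluster on either dimension. For any $\F$,
\[
\V(X'QY)\le15C^2\bar MM\qquad\text{and}\qquad \V(X'QX)\le15\bar MM .
\]
If $\bar MM/\Omega^2\to0$ and $\tau_{FE}$ is bounded, then $\hat\tau-\tau_{FE}=O_p(\sqrt{\bar MM}/\Omega)$.
\end{proposition}

If $\Omega/M$ is bounded away from zero, the rate condition is $\bar M/M\to0$, which is equivalent to Assumption 4 in \citet{xu2024}. The fixed effects need not be consistently estimable.

\subsection{Two-way Fixed Effects}

Let $\F$ be spanned by the $G$ and $H$ cluster indicators. Divide the other units that share a cluster with $i$ into three sets. The set $\mathcal I_i$ contains those sharing both clusters, $\mathcal J_i$ those sharing only $g(i)$, and $\mathcal K_i$ those sharing only $h(i)$.

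\begin{theorem}\label{t:twfe}
Take any layout and any positive regression weights.

(1) $Q_{ij}\le0$ for $j\in\mathcal I_i\cup\mathcal J_i\cup\mathcal K_i$, and $\sum_{j\in\mathcal J_i}|Q_{ij}|=\sum_{k\in\mathcal K_i}|Q_{ik}|=:\kappa_i$.

(2) If Assumption \ref{a:pair} holds and $Qp=0$, then
\begin{equation}\label{e:weights}
\begin{aligned}
\omega_i={}&\sum_{j\in\mathcal I_i}|Q_{ij}|\,\PP(X_i=1,X_j=0)\\
&+\sum_{j\in\mathcal J_i}\sum_{k\in\mathcal K_i}\frac{Q_{ij}Q_{ik}}{\kappa_i}
\Big[\PP(X_j=X_k\ne X_i)-(p_i-p_j)(p_i-p_k)\Big],
\end{aligned}
\end{equation}
where the double sum is zero if $\kappa_i=0$.

(3) If Assumption \ref{a:pair} holds and $p_i$ is a function of $g(i)$ alone or of $h(i)$ alone, then TWFE is convex.
\end{theorem}

The dependence may differ across clusters and have either sign. Assignments may vary within intersections, and intersections may be empty. The only term in (\ref{e:weights}) that can contribute negatively is the product of two differences in probabilities. The next theorem shows that this term cannot be neglected.

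\begin{theorem}\label{t:converse}
Fix a $G\times H$ table of probabilities $p_{gh}\in(0,1)$. The following are equivalent.

(i) TWFE is convex for every layout and every assignment that satisfies Assumption \ref{a:pair} with $p_i=p_{g(i)h(i)}$.

(ii) Either $p_{gh}$ does not depend on $g$, or it does not depend on $h$.
\end{theorem}

Hence additive probabilities $p_{gh}=\alpha_g+\beta_h$ remove $y(0)$ from the estimand but do not prevent negative weights. The failure is not confined to small or unbalanced tables. In Example A.1 the table is balanced, the probabilities are additive, every $\tau_i$ is zero or one, and $\hat\tau\overset{p}\to-1/59$.

\begin{remark}
The treatment must be binary. In a $2\times2$ table with one unit per intersection, let $j$ and $k$ be the neighbors of $i$ and let $l$ be the fourth unit. Take independent standard normal doses $X_j,X_k,X_l$ and set $X_i=(X_j+X_k)/\sqrt2$. Assumption \ref{a:pair} holds and all doses have the same distribution. Yet with linear potential outcomes, $\omega_i=(1-\sqrt2)/4<0$.
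\end{remark}

\subsection{Triple Differences}

Now each unit also has a period $t(i)\in\{1,\dots,T\}$, and $\F$ is spanned by the $(g,h)$, $(g,t)$ and $(h,t)$ indicators. We use the design in Section 5.5 of \citet{xu2024} in which both grouping indicators are random.

\begin{assumption}\label{a:ddd}
$X_i=A_{g(i)}B_{h(i)}1\{t(i)\ge t_0\}$ for a fixed date $t_0\in\{2,\dots,T\}$, where the $A_g$ and $B_h$ are independent Bernoulli variables with means $\mu_A\in(0,1)$ and $\mu_B\in(0,1)$.
\end{assumption}

The \emph{cluster network} $\N$ is the simple bipartite graph whose vertices are the clusters and whose edges $e=(g,h)$ are the nonempty intersections. Let $n_{et}$ be the number of units in the \emph{cell} formed by intersection $e$ and period $t$.

Under Assumption \ref{a:ddd}, $Qp=0$, so $\tau_{FE}$ is a combination of treatment effects with weights summing to one. Nothing more can be said in general.

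\begin{theorem}\label{t:universal}
Suppose Assumption \ref{a:ddd} holds with $t_0<T$, and let $w_{t_0},\dots,w_T$ be any real numbers that sum to one. There is a sequence of layouts, with $n_{et}\in\{0,1\}$ and bounded cluster sizes, such that
\[
\hat\tau\overset{p}\to\sum_{t\ge t_0}w_t\,\tau(t)
\]
whenever the $y_i(0)$ are uniformly bounded and $\tau_i=\tau(t(i))$ for a fixed function $\tau(\cdot)$.
\end{theorem}

For example, suppose the effect equals one for all units in the first treated period and two for all units in the second. Depending on which cells are observed, the limit can be any real number. The layouts that achieve this are special, so we next ask which networks admit negative weights at all.

A \emph{block} of a graph is a bridge or a maximal 2-connected subgraph. A \emph{bundle} is a union of two or more internally disjoint paths with the same two endpoints. A \emph{subdivision of $K_4$} is the complete graph on four vertices with its edges replaced by internally disjoint paths. Graphs that contain no such subdivision are called series-parallel.

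\begin{theorem}\label{t:networks}
Fix a cluster network $\N$ and $T\ge2$. Under Assumption \ref{a:ddd}, the triple differences regression is convex for every date $t_0$ and all positive integer cell sizes $n_{et}$ if and only if one of the following holds:

(i) $T=2$;

(ii) $T=3$ and $\N$ contains no subdivision of $K_4$;

(iii) $T\ge4$ and every block of $\N$ is a single edge or a bundle.

\noindent In all other cases, a negative weight occurs with $t_0=2$.
\end{theorem}

\begin{corollary}\label{c:complete}
In a $G\times H\times T$ table with no empty cells, the triple differences regression under Assumption \ref{a:ddd} is convex for all dates and cell sizes if and only if $\min\{G,H,T\}\le2$.
\end{corollary}

Designs with two groups, two strata or two periods are therefore protected, and the protection ends at $3\times3\times3$. Example A.2 gives an explicit layout with 18 observations in which the negative weights sum to $-1/3$.

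\section{Proposed Estimation for Triple Differences}

A two-period triple differences regression is a weighted TWFE regression in first differences, so Theorem \ref{t:twfe} suggests a remedy. For each pair of periods $s<t_0\le t$, form the subsample of units in those two periods. Stack the subsamples, give each its own three sets of fixed effects, and estimate a common coefficient on $X$. If $Q^{st}$ is the matrix (\ref{e:Q}) for one subsample, extended by zeros, the stacked regression replaces $Q$ by $\sum_{s<t_0\le t}Q^{st}$. Stacking is an established device for staggered designs \citep[e.g.,][]{hsieh2026}. What matters here is that each stack has only two periods.

\begin{proposition}\label{p:stack}
Let $X_i=D_{g(i)h(i)}1\{t(i)\ge t_0\}$. Suppose the binary variables $D_{gh}$ satisfy Assumption \ref{a:pair} and $\PP(D_{gh}=1)$ is a function of $g$ alone or of $h$ alone. Then the stacked regression is convex on every layout. For fixed $T$, the convergence statement in Proposition \ref{p:cons} also holds for it.
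\end{proposition}

This covers both triple differences designs in \citet{xu2024}, including the one in which a grouping indicator is a fixed attribute. Like the usual regression, the stacked regression is unchanged when arbitrary $(g,h)$, $(g,t)$ and $(h,t)$ effects are added to the outcome.

\section{Fixed Effects in Practice}

\subsection{Application to Product Assignment}

We return to TWFE and take the assignment in Section 5.1 of \citet{xu2024}. Here $X_i=1\{e_i<A_{g(i)}B_{h(i)}\}$. The $A_g\in[0,1]$ are i.i.d., the $B_h\in[0,1]$ are i.i.d., the $e_i$ are i.i.d.\ uniform on $[0,1]$, and the three families are independent. Define
\[
\sigma_I^2:=\V(A_g)\V(B_h),\qquad \sigma_e^2:=\E[A_gB_h(1-A_gB_h)],\qquad
\eta:=\frac{\sum_g\max_hM_{gh}+\sum_h\max_gM_{gh}}{M}.
\]
Form the multigraph with one edge joining $g(i)$ and $h(i)$ for each unit, and draw a uniform spanning tree of each component. Let $\pi_{gh}$ be the probability that the resulting forest contains an edge between $g$ and $h$. Write $\tau_M:=M^{-1}\sum_i\tau_i$ for the ATE.

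\begin{proposition}\label{p:product}
On every layout, a unit in intersection $(g,h)$ has weight
\begin{equation}\label{e:tree}
\omega_i=\sigma_I^2(1-\pi_{gh})+\sigma_e^2(1-\pi_{gh}/M_{gh}).
\end{equation}
Moreover, $\Omega\ge(\sigma_I^2+\sigma_e^2)(1-\eta)M$, and if $\Omega>0$, then
\[
|\tau_{FE}-\tau_M|\le\eta\,(\max_i\tau_i-\min_i\tau_i).
\]
Hence $\hat\tau-\tau_M\overset{p}\to0$ if potential outcomes are uniformly bounded, $\sigma_I^2+\sigma_e^2>0$ is fixed, $\bar M/M\to0$ and $\eta\to0$.
\end{proposition}

With balanced intersections, $\pi_{gh}$ is constant by symmetry and $\tau_{FE}=\tau_M$, as in Proposition 5.2 of \citet{xu2024}. Balance is much more than is needed. With at most one unit per intersection and no empty clusters, $\eta=(G+H)/M$, which vanishes whenever the average cluster size grows on both dimensions.

\begin{remark}
\citet{xu2024} compute the TWFE estimand by double demeaning. That transformation gives the least squares residual in balanced tables, but generally not in unbalanced ones. Their negative remark on unbalanced tables therefore does not carry over to the least squares coefficient.
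\end{remark}

\subsection{Unbalanced Panels and Sampling}

Let $g$ index entities and $h$ index periods. If the treatment probability depends only on the period, Theorem \ref{t:twfe} shows that TWFE is convex under any fixed pattern of entry, exit and gaps. This includes i.i.d.\ adoption dates, treatments that switch on and off, and treatments that also respond to serially independent common shocks. It relies on our maintained assumption that outcomes depend only on current own treatment. Effects that depend on the time since a random adoption date are not covered.

\citet{xu2024} leave fixed effects under sampling for future research. If sampling is independent of assignment, as in their Assumption 3, then conditioning on the sample simply produces another layout. Theorem \ref{t:twfe} and Propositions \ref{p:cons}, \ref{p:stack} and \ref{p:product} thus apply conditionally on the sample under any sampling scheme.

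\section{Conclusion}

Under two-way clustered assignment of a binary treatment, imbalance never causes negative TWFE weights as long as the treatment probability varies along at most one dimension. For triple differences with three or more periods, imbalance alone can reverse the sign of the estimand, and stacking two-period regressions removes this possibility.

Our negative results are worst-case statements and do not say how often negative weights occur in applications. We have also not derived a limiting distribution for $\hat\tau$ on general layouts.

\appendix
\numberwithin{equation}{section}

\section{Supplementary Material}

\noindent\textbf{Example A.1:}
Take a $G\times G$ table with one unit per intersection. Mark a quarter of the rows and a quarter of the columns, and let the $A_g$ and $B_h$ be independent fair coins. Set $X_i=A_gB_h$ if both the row and the column are marked, $X_i=A_g$ if only the row is, and $X_i=B_h$ if only the column is. The remaining units are treated independently with probability $3/4$. The probabilities $1/4$, $1/2$, $1/2$ and $3/4$ are additive, and Assumption \ref{a:latent} holds.

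As $G\to\infty$, $\omega_i$ tends to the variance of $X_i$ minus its average covariances with its row and with its column. For units marked twice, once and not at all, the limits are
\[
\tfrac3{16}-2\big(\tfrac34\cdot\tfrac18+\tfrac14\cdot\tfrac1{16}\big)=-\tfrac1{32},\qquad
\tfrac14-\big(\tfrac34\cdot\tfrac14+\tfrac14\cdot\tfrac18\big)=\tfrac1{32},\qquad \tfrac6{32}.
\]
These groups have population shares $1/16$, $6/16$ and $9/16$. Let $\tau_i=1$ in the first group and $\tau_i=0$ elsewhere, with $y_i(0)$ bounded. Proposition \ref{p:cons} gives $\hat\tau\overset{p}\to-1/(-1+6+54)=-1/59$.

\bigskip
\noindent\textbf{Example A.2:}
Let $G=H=T=3$ and $t_0=2$. The table lists vectors $z_{gh}=(z_{gh1},z_{gh2},z_{gh3})$. One unit is observed in each cell with $z_{ght}\ne0$.
\begin{center}
\begin{tabular}{cccc}
\toprule
 & $h=1$ & $h=2$ & $h=3$\\
\midrule
$g=1$ & $(-1,1,0)$ & $(0,1,-1)$ & $(1,-2,1)$\\
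$g=2$ & $(0,-1,1)$ & $(1,-1,0)$ & $(-1,2,-1)$\\
$g=3$ & $(1,0,-1)$ & $(-1,0,1)$ & $(0,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
This is an instance of Step 5 in the proof of Theorem \ref{t:networks}, so $z$ spans $\F^\perp$. By (\ref{e:rankone}), for all $\mu_A$ and $\mu_B$,
\[
\tau_{FE}=\tfrac16\big(\tau_{112}+\tau_{222}+\tau_{313}+\tau_{323}+2\tau_{132}+2\tau_{232}-\tau_{133}-\tau_{233}\big).
\]

\section{Proofs}

\subsection{Proofs for Sections 2.1 and 2.2}

\pf{Proposition \ref{p:cons}}
The Efron--Stein inequality \citep[Theorem 3.1]{blm2013} bounds the variance of a function of independent inputs by half the sum of the expected squared changes from resampling one input at a time.

Resample one of the $A_g$, $B_h$ or $U_{gh}$, and call the new data $(X^*,Y^*)$. The data change only on the corresponding cluster or intersection $c$, which has at most $\bar M$ units. Since
\[
X'QY-X^{*\prime}QY^*=(X-X^*)'QY+(Y-Y^*)'QX^*,
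\]
the Cauchy--Schwarz inequality bounds the squared change by
\[
2\bar M\sum_{i\in c}(QY)_i^2+8C^2\bar M\sum_{i\in c}(QX^*)_i^2 .
\]
The vectors $X^*$ and $X$ have the same distribution, and $Q$ is an orthogonal projection. The sets $c$ in each of the three families partition the units, so each family contributes at most $10C^2\bar MM$ in expectation. This gives the first bound. The second is the case $y_i(x)=x$.

Under the rate condition, $X'QX/\Omega\overset{p}\to1$. The variable $X'QY-\tau_{FE}X'QX$ has mean zero and variance $O(\bar MM)$, and the last claim follows. \qed

\pf{Theorem \ref{t:twfe}}
(1) View the clusters as vertices and the units as edges. Regress the indicator of unit $i$ on the fixed effects, and write the fitted value for unit $j$ as $\phi(g(j))-\phi(h(j))$, where $\phi$ is a function on the vertices. Then
\begin{equation}\label{e:potential}
Q_{ij}=n_j\big[1\{j=i\}-\phi(g(j))+\phi(h(j))\big].
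\end{equation}
For an edge $j$ at a vertex $c$, let $c_j$ be its other endpoint. The normal equations are
\[
\sum_{j\text{ at }c}n_j\big[\phi(c)-\phi(c_j)\big]=n_i\big[1\{c=g(i)\}-1\{c=h(i)\}\big].
\]

Consider the maximizers of $\phi$ on the component containing edge $i$. The left side is nonnegative at a maximizer, so $h(i)$ is not one. At a maximizer other than $g(i)$ the left side is zero, so all its neighbors are maximizers. If $g(i)$ were not a maximizer, the whole component, including $h(i)$, would consist of maximizers. Hence $g(i)$ is a maximizer. By the same argument, $h(i)$ is a minimizer.

It follows that $\phi(g(j))\ge\phi(h(j))$ for every $j$ sharing a cluster with $i$, and (\ref{e:potential}) gives the signs. Since $Q$ annihilates the indicators of $g(i)$ and $h(i)$,
\begin{equation}\label{e:sums}
\sum_{j\in\mathcal J_i}|Q_{ij}|=Q_{ii}-\sum_{j\in\mathcal I_i}|Q_{ij}|=\sum_{k\in\mathcal K_i}|Q_{ik}| .
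\end{equation}

(2) Let $\Sigma_{ij}:=\mathrm{Cov}(X_i,X_j)$. Because $Qp=0$, we have $\omega_i=\sum_jQ_{ij}\Sigma_{ij}$. By Assumption \ref{a:pair}, only units sharing a cluster with $i$ contribute. Using (\ref{e:sums}),
\[
\omega_i=\sum_{j\in\mathcal I_i}|Q_{ij}|(\Sigma_{ii}-\Sigma_{ij})
+\sum_{j\in\mathcal J_i}\sum_{k\in\mathcal K_i}\frac{Q_{ij}Q_{ik}}{\kappa_i}(\Sigma_{ii}-\Sigma_{ij}-\Sigma_{ik}).
\]
The condition $Qp=0$ means $p\in\F$, so $p_j=p_i$ for $j\in\mathcal I_i$. For these $j$,
\[
\Sigma_{ii}-\Sigma_{ij}=p_i-\E[X_iX_j]=\PP(X_i=1,X_j=0).
\]
For $j\in\mathcal J_i$ and $k\in\mathcal K_i$, we have $g(j)=g(i)\ne g(k)$ and $h(j)\ne h(i)=h(k)$. Thus $\Sigma_{jk}=0$, and
\[
\Sigma_{ii}-\Sigma_{ij}-\Sigma_{ik}=\mathrm{Cov}(X_i-X_j,X_i-X_k).
\]
For binary variables, $(X_i-X_j)(X_i-X_k)=1\{X_j=X_k\ne X_i\}$. This proves (\ref{e:weights}).

(3) Here $p\in\F$, and $(p_i-p_j)(p_i-p_k)=0$ for all $j\in\mathcal J_i$ and $k\in\mathcal K_i$. Every term in (\ref{e:weights}) is nonnegative. \qed

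\pf{Theorem \ref{t:converse}}
Theorem \ref{t:twfe} shows that (ii) implies (i). Suppose (i) holds. On a $2\times2$ layout with one unit per intersection, $Q=zz'/4$ with $z=(1,-1,-1,1)'$. Since $Qp=0$ on all such layouts, $p_{gh}=\alpha_g+\beta_h$.

If (ii) fails, choose $\alpha_g<\alpha_{g'}$ and $\beta_h<\beta_{h'}$. Place units $i,j,k,l$ at $(g,h)$, $(g,h')$, $(g',h)$ and $(g',h')$. Then $p_i<p_j$, $p_i<p_k$ and $p_l=p_j+p_k-p_i$. Draw $X_j$, $X_k$, $X_l$ and an auxiliary coin independently. We construct $X_i$ from $X_j$, $X_k$ and the coin, so Assumption \ref{a:pair} holds. By (\ref{e:weights}),
\[
4\omega_i=\PP(X_j=X_k\ne X_i)-(p_i-p_j)(p_i-p_k).
\]

If $p_i\ge p_jp_k$, let $X_i$ equal the common value of $X_j$ and $X_k$ when they agree, and the coin otherwise. The coin can be chosen to give mean $p_i$ because $p_jp_k\le p_i<p_j+p_k-p_jp_k$. Then $4\omega_i=-(p_i-p_j)(p_i-p_k)<0$.

If $p_i<p_jp_k$, let $X_i$ be $X_jX_k$ times a coin with mean $p_i/(p_jp_k)$. Then
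\[
4\omega_i=p_jp_k-p_i-(p_i-p_j)(p_i-p_k)=-p_i(1-p_l)<0 .
\]
Both cases contradict (i). \qed

\subsection{Proofs for Section 2.3}

The treatment and the fixed effects are constant within cells. We can therefore work with cell means and regression weights $n_{et}$, and in this subsection $Q$ is the matrix (\ref{e:Q}) at the cell level. Definition (\ref{e:Q}) also makes sense when some $n_{et}$ are zero. Let $Q_e$ be the $T\times T$ diagonal block of $Q$ for edge $e$. The $(g,h)$ effects imply $Q_e\mathbf 1=0$. Let $\omega_{et}$ be the weight of cell $(e,t)$, which its units share equally.

Put $\mathcal Z:=\{z\in\mathbb{R}^T:\mathbf 1'z=0\}$ and orient each edge from $g$ to $h$. An array $(z_{et})$ is orthogonal to the fixed effects exactly when every $z_e$ lies in $\mathcal Z$ and inflow equals outflow at every vertex. We call such an array a \emph{circulation}. Reversing an edge and negating its vector leaves the products $z_{es}z_{et}$ unchanged, so we orient edges as convenient.

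\begin{lemma}\label{l:ddd}
Under Assumption \ref{a:ddd}, $Qp=0$ and $\omega_{et}=0$ for $t<t_0$. With $\sigma^2:=\V(A_g)\V(B_h)$,
\begin{equation}\label{e:block}
\omega_{et}=-\sigma^2\sum_{s<t_0}(Q_e)_{ts}\qquad(t\ge t_0).
\end{equation}
If $n_{et}\in\{0,1\}$ and the circulations supported on the observed cells are the multiples of a single $z\ne0$, then
\begin{equation}\label{e:rankone}
\omega_{et}=-\frac{\sigma^2}{\|z\|^2}\,z_{et}\sum_{s<t_0}z_{es}\qquad(t\ge t_0).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
The probability $p$ depends only on the period, so $Qp=0$. Write $\tilde A_g=A_g-\mu_A$ and $\tilde B_h=B_h-\mu_B$. The array $(A_gB_h-\tilde A_g\tilde B_h)1\{t\ge t_0\}$ is a sum of $(g,t)$ and $(h,t)$ effects, so $Q$ annihilates it. Also,
\[
\E[A_gB_h\tilde A_{g'}\tilde B_{h'}]=\sigma^21\{(g',h')=(g,h)\}.
\]
Hence $\omega_{et}=\sigma^21\{t\ge t_0\}\sum_{s\ge t_0}(Q_e)_{ts}$, and $Q_e\mathbf 1=0$ gives (\ref{e:block}). In the last case, $Q$ is the orthogonal projection $zz'/\|z\|^2$. \qed

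\bigskip
Two of our constructions use only three periods. In these three coordinates, define
\[
u_1=(0,1,-1),\qquad u_2=(-1,0,1),\qquad u_3=(1,-1,0).
\]
An edge is \emph{full} if it has one unit in each of the three periods. It has \emph{type $j$} if the $j$th period is missing, in which case it can carry only multiples of $u_j$. Up to scale, the only linear relation among these vectors is $u_1+u_2+u_3=0$. This gives the following rule.
\begin{quote}
$(\ast)$ At a vertex with exactly three edges, one of each type, the inflows of a circulation are $xu_1$, $xu_2$ and $xu_3$ for a common scalar $x$.
\end{quote}

\pf{Theorem \ref{t:universal}}
Fix an integer $k\ge2$ and distinct periods $s,t\ge t_0$. Use the periods $(1,s,t)$ in this order, and build a network as follows.
\begin{itemize}
\item Take a path $v_0,v_1,\dots,v_{2k+1}$. Edge $v_jv_{j+1}$ has type 2 for even $j$ and type 3 for odd $j$.
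\item Join each of $v_1,v_3,\dots,v_{2k-1}$ to $v_0$ by a new edge of type 1. Join each of $v_2,v_4,\dots,v_{2k}$ to $v_{2k+1}$ by a new edge of type 1.
\item Join $v_{2k+1}$ to $v_0$ by a new path of $k$ full edges.
\end{itemize}
Finally, split every edge into two edges of the same kind. This makes the graph simple and bipartite. It leaves the space of circulations and the relative period weights unchanged, so we count edges before splitting.

Suppose $v_0$ sends $xu_2$ to $v_1$ along the path. Apply $(\ast)$ at $v_1,\dots,v_{2k}$ in turn. Each odd vertex among these receives $xu_1,xu_2,xu_3$, and each even one sends them. The full edges must then carry $x(u_2+ku_1)=x(-1,k,1-k)$ from $v_{2k+1}$ to $v_0$, and this satisfies conservation at both ends. So the circulations form a one-dimensional space.

By (\ref{e:rankone}), up to a common positive factor, the weights of an edge on periods $(s,t)$ are $(0,0)$ for type 1, $(0,1)$ for type 2, $(1,0)$ for type 3, and $(k,1-k)$ for a full edge. There are $k+1$ edges of type 2, $k$ of type 3, and $k$ full edges. The estimand on this layout is therefore
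\[
a\,\tau(s)+(1-a)\,\tau(t),\qquad a=\frac{k(k+1)}{3k+1}.
\]

Let $T_1=T-t_0+1\ge2$. For ordered pairs $s\ne t$ of treated periods, set
\[
\lambda_{st}=\frac1{T_1(T_1-1)}+\frac{w_s-w_t}{T_1(2a-1)} .
\]
These numbers sum to one. Since $a\to\infty$ with $k$, we can fix $k$ so that they are all positive. For each treated period $r$,
\[
a\sum_{t\ne r}\lambda_{rt}+(1-a)\sum_{s\ne r}\lambda_{sr}=\frac1{T_1}+\frac{T_1w_r-1}{T_1}=w_r .
\]

Take a disjoint union with $\lfloor N\lambda_{st}\rfloor$ copies of the layout for each pair $(s,t)$, and let $N\to\infty$. Distinct copies share no fixed effect, so $Q$ is block diagonal across them. All copies have the same number of units and the same positive total weight. Hence $\tau_{FE}\to\sum_tw_t\tau(t)$, the ratio $\Omega/M$ is a positive constant, and $\bar M$ is bounded. Proposition \ref{p:cons} completes the proof. \qed

\pf{Theorem \ref{t:networks}}
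Steps 1--3 prove sufficiency. By (\ref{e:block}), it is enough to show that every $Q_e$ has nonpositive off-diagonal entries. For $T=2$, this holds because $Q_e$ is positive semidefinite and $Q_e\mathbf 1=0$. Steps 4--6 prove necessity.

\medskip
\noindent\emph{Step 1: Series and parallel composition.}
The \emph{energy} of an array is $\sum_{e,t}z_{et}^2/n_{et}$. We have
\begin{equation}\label{e:dual}
v'Qv=\max_{z\text{ a circulation}}\Big\{2z'v-\sum_{e,t}z_{et}^2/n_{et}\Big\}.
\end{equation}
Indeed, $z'v=z'(v-f)$ for $f\in\F$, so the objective is at most $\sum n_{et}(v_{et}-f_{et})^2$. Equality holds when $f$ is the least squares fit and $z=Qv$.

For a positive definite quadratic form $\En$ on $\mathcal Z$, define the symmetric $T\times T$ matrix $\En^*$ by
\[
v'\En^*v=\max_{z\in\mathcal Z}\{2z'v-\En(z)\}.
\]
The maximizer is $z=\En^*v$. Moreover, $\En^*\mathbf 1=0$, and $\En^*$ determines $\En$.

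To a connected network with two terminals, associate the form whose value at $z\in\mathcal Z$ is the least energy of a $\mathcal Z$-valued flow carrying $z$ between the terminals. For two networks in series, the forms add. For two networks in parallel, the form is $\min_{z_1+z_2=z}\{\En_1(z_1)+\En_2(z_2)\}$, so the matrices $\En^*$ add.

In each period, a circulation is a linear combination of cycles. Its restriction to a block is therefore a circulation. If $e$ is a bridge, then $z_e=0$ and $Q_e=0$. Otherwise, apply (\ref{e:dual}) to vectors supported on $e$. This gives $Q_e=\En_e^*$, where $\En_e$ is the form of the single edge $e$ plus the form of the rest of its block, with the endpoints of $e$ as terminals.

Call $\En$ \emph{diagonal} if $\En(z)=\sum_tz_t^2/c_t$ on $\mathcal Z$ for some $c_1,\dots,c_T>0$. Single edges have diagonal forms, and sums of diagonal forms are diagonal. For a diagonal form,
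\begin{equation}\label{e:star}
\En^*=\mathrm{diag}(c)-\frac{cc'}{\mathbf 1'c},
\end{equation}
which has strictly negative off-diagonal entries.

\medskip
\noindent\emph{Step 2: Sufficiency for $T=3$.}
With three periods, the converse holds by the star-triangle transformation. Suppose $\En^*$ has off-diagonal entries $-d_{12},-d_{13},-d_{23}<0$. Put
\[
S=d_{12}d_{13}+d_{12}d_{23}+d_{13}d_{23},\qquad c=(S/d_{23},\,S/d_{13},\,S/d_{12})'.
\]
Then $\mathbf 1'c=S^2/(d_{12}d_{13}d_{23})$ and $c_sc_t/\mathbf 1'c=d_{st}$. Both sides of (\ref{e:star}) have zero row sums, so they are equal and $\En$ is diagonal. Diagonal forms are thus closed under parallel as well as series composition.

We now use the theorem of \citet{duffin1965}: if a 2-connected graph contains no subdivision of $K_4$, then for every edge $e$, the graph without $e$ can be built from single edges by series and parallel composition, with the endpoints of $e$ as terminals. Under (ii), every $\En_e$ is therefore diagonal, and (\ref{e:star}) gives the required signs.

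\medskip
\noindent\emph{Step 3: Sufficiency for bundles.}
Let $e$ lie in a block that is a bundle. Then $\En_e=\En_1+\En_2$, where $\En_1(z)=\sum_tz_t^2/c_t$ is the form of the path containing $e$, and $\En_2$ is the form of the other paths in parallel. The matrix $\Lambda:=\En_2^*$ is a sum of matrices of the form (\ref{e:star}).

Let $D=\mathrm{diag}(c)$. Given $v$, set $u=(D+\Lambda)^{-1}Dv$ and write
\[
2z'v-\En_e(z)=\big[2z'(v-u)-\En_1(z)\big]+\big[2z'u-\En_2(z)\big].
\]
Both brackets are maximized at $z=D(v-u)=\Lambda u\in\mathcal Z$. Hence
\[
Q_e=D-D(D+\Lambda)^{-1}D .
\]
The matrix $D+\Lambda$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $Q_e$ has nonpositive off-diagonal entries.

\medskip
\noindent\emph{Step 4: Allowing empty cells.}
Set $t_0=2$. It suffices to find a negative weight with $n_{et}\in\{0,1\}$. To see this, replace the zeros by $\epsilon>0$. The minimum in (\ref{e:Q}) cannot decrease, and it increases by at most $O(\epsilon)$, as is seen by keeping the old minimizer. So $Q$ and the weights are continuous at $\epsilon=0$. Take $\epsilon=1/N$ for a large integer $N$ and multiply all sizes by $N$. The sizes are now positive integers, and the negative weight remains. In Steps 5 and 6, all cells not mentioned are empty.

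\medskip
\noindent\emph{Step 5: A subdivision of $K_4$ with $T\ge3$.}
Call the four branch vertices $a,b,c,d$ and use periods $(1,2,3)$. Give type 2 to the edges of path $cd$, type 3 to those of $ca$ and $bd$, and type 1 to those of $cb$ and $ad$. Make the edges of $ab$ full.

A circulation is constant along each path. By $(\ast)$, vertex $c$ sends $xu_2$ to $d$, $xu_3$ to $a$ and $xu_1$ to $b$. By $(\ast)$ again, $d$ receives $xu_1$ from $a$ and $xu_3$ from $b$. Conservation at $a$ and $b$ holds exactly when $a$ sends $x(u_3-u_1)=x(1,-2,1)$ to $b$. The circulations thus form a one-dimensional space, and (\ref{e:rankone}) gives $\omega_{e3}<0$ for every edge $e$ of $ab$. This proves necessity for $T=3$.

\medskip
\noindent\emph{Step 6: Necessity for $T\ge4$.}
Suppose a 2-connected block is not a bundle. We use the standard fact that a proper subgraph of a 2-connected graph, if it has at least two vertices, has an \emph{ear}. This is a path with distinct endpoints in the subgraph and with no edges or inner vertices in it.

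The block is not a cycle, so a cycle in it together with an ear gives a bundle of three paths. Let $u$ and $v$ be its endpoints, and add internally disjoint $u$--$v$ paths until no more can be added. Call the paths $P_1,P_2,P_3,\dots$. This bundle is a proper subgraph, so it has an ear $R$. By maximality, the endpoints $a,b$ of $R$ satisfy $\{a,b\}\ne\{u,v\}$.

If $a$ and $b$ are inner vertices of different paths, then $u,v,a,b$ are the branch vertices of a subdivision of $K_4$, and Step 5 applies.

Otherwise, we may assume that $u,a,b,v$ occur in this order on $P_1$, where possibly $a=u$ or $b=v$, but not both. Observe
\begin{itemize}
\item $P_2$ in periods $\{1,2\}$ and $P_3$ in periods $\{3,4\}$;
\item $R$ in periods $\{1,3\}$ and the segment of $P_1$ from $a$ to $b$ in periods $\{2,4\}$;
\item the rest of $P_1$, which contains at least one edge $e$, in periods $\{1,2,3,4\}$.
\end{itemize}
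Orient $P_1$ from $u$ to $v$, $R$ from $a$ to $b$, and $P_2,P_3$ from $v$ to $u$. By conservation, the vector $z_e$ equals the total flow on $P_2$ and $P_3$. It also equals the total flow on $R$ and the segment from $a$ to $b$. Every edge carries a vector in $\mathcal Z$, so
\[
z_{e1}+z_{e2}=z_{e3}+z_{e4}=z_{e1}+z_{e3}=z_{e2}+z_{e4}=0 .
\]
Thus $z_e$ is a multiple of $(1,-1,-1,1)$ in these four periods. Each such multiple extends to exactly one circulation. By (\ref{e:rankone}), $\omega_{e4}<0$. \qed

\pf{Corollary \ref{c:complete}}
The network is the complete bipartite graph on $G$ and $H$ vertices. If $\min\{G,H\}\le2$, it is a tree or a bundle, and neither contains a subdivision of $K_4$. If $G,H\ge3$, it contains the network of Example A.2, which is a subdivision of $K_4$. Apply Theorem \ref{t:networks}. \qed

\subsection{Proofs for Sections 3 and 4}

\pf{Proposition \ref{p:stack}}
Fix $s<t_0\le t$. An intersection observed in only one of these periods has its cell mean absorbed by its $(g,h)$ effect. For the other intersections,
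\[
\min_\alpha\big\{n_{es}(v_{es}-\alpha)^2+n_{et}(v_{et}-\alpha)^2\big\}=\tilde n_e(v_{et}-v_{es})^2,
\qquad \tilde n_e:=\frac{n_{es}n_{et}}{n_{es}+n_{et}} .
\]
Differencing turns the $(g,t)$ and $(h,t)$ effects into $g$ and $h$ effects. Let $\tilde Q$ be the TWFE matrix on these intersections with regression weights $\tilde n_e$, and let bars denote cell means. Then
\[
X'Q^{st}Y=D'\tilde Q(\bar Y_t-\bar Y_s),\qquad
\bar Y_{et}-\bar Y_{es}=\bar y_{et}(0)-\bar y_{es}(0)+\bar\tau_{et}D_e .
\]
By Theorem \ref{t:twfe}(3), $\E[X'Q^{st}Y]$ does not depend on $y(0)$ and is a nonnegative combination of the $\bar\tau_{et}$. Summing over pairs proves convexity.

Each $Q^{st}$ is an orthogonal projection, so the variance bounds in Proposition \ref{p:cons} apply to each of the finitely many terms. The convergence statement follows as before. \qed

\pf{Proposition \ref{p:product}}
Let $\tilde A_g$ and $\tilde B_h$ be the centered variables, and let $\varepsilon_i=X_i-A_{g(i)}B_{h(i)}$. Up to fixed effects, $X_j$ equals $\tilde A_{g(j)}\tilde B_{h(j)}+\varepsilon_j$. The expectation $\E[X_i\tilde A_{g(j)}\tilde B_{h(j)}]$ is $\sigma_I^2$ if $i$ and $j$ share an intersection, and zero otherwise. Also, $\E[X_i\varepsilon_j]=\sigma_e^21\{i=j\}$.

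Put $\ell_i=\phi(g(i))-\phi(h(i))$ in (\ref{e:potential}). Then $Q_{ii}=1-\ell_i$ and $Q_{ij}=-\ell_i$ for $j\in\mathcal I_i$, so
\[
\omega_i=\sigma_I^2(1-M_{gh}\ell_i)+\sigma_e^2(1-\ell_i).
\]
By the normal equations, $\ell_i$ is the effective resistance between the endpoints of edge $i$ when all edges have unit resistance. Kirchhoff's theorem states that this equals the probability that edge $i$ belongs to a uniform spanning tree of its component \citep[Chapter 4]{lp2016}. A forest contains at most one edge from each intersection. Hence $\pi_{gh}=M_{gh}\ell_i$, which proves (\ref{e:tree}).

Write $\omega_i=(\sigma_I^2+\sigma_e^2)(1-r_i)$ with $0\le r_i\le\pi_{g(i)h(i)}$. Root each tree of the forest and assign each edge to its endpoint farther from the root. No cluster receives two edges, so the intersections used by the forest contain at most $\eta M$ units. Taking expectations,
\[
\sum_ir_i\le\sum_{g,h}M_{gh}\pi_{gh}\le\eta M ,
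\]
which gives the bound on $\Omega$. If $\Omega>0$, then $\sum_i(1-r_i)(\tau_i-\tau_{FE})=0$, and therefore
\[
\tau_M-\tau_{FE}=\frac1M\sum_ir_i(\tau_i-\tau_{FE}).
\]
Convexity gives $|\tau_i-\tau_{FE}|\le\max_j\tau_j-\min_j\tau_j$, which proves the second bound. Consistency follows from Proposition \ref{p:cons}, with $U_{gh}$ collecting the $e_i$ in intersection $(g,h)$. \qed

\end{document}
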